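# Approximately Convergent Local Search with Linear Guides and Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Savage, Weiner and Krone proved that neighborhood search on a discrete linear optimization problem always ends at an optimum if and only if each neighborhood contains the adjacent vertices of the solution polytope. We allow the search to carry memory and to climb any function that is linear in the data. We extend their theorem to such searches. For solutions in $[0,1]^n$ and nonnegative weights, we also prove a necessary condition for guaranteeing a fraction $\alpha$ of the optimum.

For every fixed maximum constraint satisfaction problem of arity $r$, on $m$ variables with nonnegative weights, this condition yields a sharp threshold: the integrality ratio $\alpha^*$ of the basic linear program. Below $\alpha^*$, $O(m)$ bits of state and $O(m)$ neighbors suffice. Above it, a search with at most $m^{2-\delta}$ bits of state, $0<\delta\le1$, needs $\exp(m^{\delta/(2r)-o(1)})$ neighbors. For $r=2$, the exponent 2 in the memory bound cannot be raised.

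## I. Introduction

A neighborhood search stops when no neighbor improves on the current solution, so its guarantee depends on the neighborhoods chosen. For linear costs, Savage, Weiner and Krone [19] determined the smallest neighborhoods that guarantee optimality (see also [18]). They consist of the adjacent vertices of the solution polytope, and they are often enormous. They are exponentially large for the traveling salesman problem [21], and for Max-Cut every solution is adjacent to every other [3].

There are two common responses to this obstacle.

a) One asks only for a fixed fraction of the optimum.

b) One enriches the search, by giving it auxiliary memory or by letting it climb a function other than the true cost.

The theorem of [19] covers neither, and both can help. Alimonti [1] and Khanna, Motwani, Sudan and Vazirani [12] introduced *non-oblivious* search, which climbs a modified cost. By [12], changing $o(m)$ of the $m$ variables at a time guarantees only $2/3$ for Max-2SAT, whereas a non-oblivious search guarantees $3/4$. Such lower bounds concern particular moves. Bounds for arbitrary neighborhoods [15,19,21] rely on the search being steered by the true cost. Bruggmann and Zenklusen [5] carried the sufficiency of polytope adjacency over to monotone submodular costs, with a factor $1/2$.

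The main result of this paper is a lower bound that allows a) and b) together. The neighborhoods and the state space are arbitrary but independent of the data, and the function climbed is any linear function of the data. For constraint satisfaction problems we match the bound with a construction. This determines, except at one boundary value, the fractions that can be guaranteed with polynomial neighborhoods and $m^{2-\delta}$ bits of state. For instance, a search for Max-Cut with $O(m\log m)$ bits of state needs $\exp(m^{1/4-o(1)})$ neighbors to guarantee any constant above $1/2$.

The threshold, the integrality ratio of the basic linear program, is familiar from other models. It governs constant-time algorithms [22] and polynomial-size linear relaxations [6,9,13], and it appears in streaming lower bounds [8,20]. We do not derive our bound from these, since a search with exponentially many states need not yield a small linear program. The models also behave differently. For every $a>0$, linear programs of size $\exp(m^a)$ beat $1/2$ for Max-Cut by a constant [10], whereas our exponent does not depend on the margin above $1/2$.

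## II. The Problems and the Searches Considered

A *discrete linear optimization* (DLO) problem is a finite set $S\subset R^n$ of solutions. Given a parameter $x\in R^n$, one seeks $\mathrm{OPT}(x)=\max_{s\in S}s\cdot x$.

**Definition:** A *search structure* is a finite set $\Omega$ of states. Each state $\omega$ has a solution $s(\omega)\in S$, a *guide* $\phi(\omega)\in R^n$ and a neighborhood $N(\omega)\subseteq\Omega$. We write $K=|\Omega|$ and $M=\max_\omega|N(\omega)|$.

The search moves to any neighbor with a larger value of $\phi\cdot x$. When there is none, it reports $s(\omega)$. Thus $\omega$ is locally optimal when $x$ lies in the cone
$$C_\omega=\{x:\ (\phi(\omega)-\phi(\omega'))\cdot x\ge0\text{ for all }\omega'\in N(\omega)\}.$$
These cones cover $R^n$, because some state maximizes $\phi\cdot x$. The structures of [19] have $\Omega=S$ and $s(\omega)=\phi(\omega)=\omega$. We call them *plain*.

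**Definition:** A structure is *exact* if $s(\omega)$ is optimal for all $\omega$ and all $x\in C_\omega$. For $S\subset[0,1]^n$, it is *$\alpha$-convergent* if $s(\omega)\cdot x\ge\alpha\,\mathrm{OPT}(x)$ for all $\omega$ and all nonnegative $x\in C_\omega$.

Our principal examples are *constraint problems*. Fix $q$ labels, an arity $r\ge2$, and a finite set $\Gamma$ of functions $P:[q]^r\to[0,1]$, none identically zero. On $m$ variables there is one coordinate $i$ for each *constraint*, which is a function $P_i\in\Gamma$ together with an ordered $r$-tuple of distinct variables. An assignment $\tau\in[q]^m$ gives the solution with coordinates $P_i(\tau)$. Weights are nonnegative, and $W=\sum_i x_i$. A uniformly random assignment shows that $\mathrm{OPT}(x)\ge\gamma W$ for a constant $\gamma=\gamma(\Gamma)>0$.

Let $z$ give each variable $v$ a distribution $z_v$ on the labels. Let $F_i(z)$ be the largest mean of $P_i$ over joint distributions of its variables with these marginals. The *basic linear program* and its *integrality ratio* are
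$$\mathrm{LP}(x)=\max_z\sum_i x_iF_i(z)\ge\mathrm{OPT}(x),\qquad \alpha^*=\inf_{m,\ x\ne0}\frac{\mathrm{OPT}(x)}{\mathrm{LP}(x)}.$$
For Max-Cut, $\mathrm{LP}(x)=W$ and $\alpha^*=1/2$.

In Section III we show that a polyhedron with few facets that contains many sparse parameters also contains a parameter favoring a prescribed random solution. Section IV derives the results for general DLO problems, and Section V treats constraint problems.

## III. Planting a Solution in a Polyhedron

Fix $\varepsilon\in(0,1/10)$, let $n$ be large, and suppose $n^{-1+\varepsilon}\le p\le n^{-\varepsilon}$. Put $\theta=\varepsilon/2$ and $\lambda=p/\log^2n$. Logarithms are natural, and all asymptotic estimates are uniform once $\varepsilon$ is fixed.

Let $\mu$ be the law of $x=y+n^{-2}u$. Here the $y_i$ are independent and equal 1 with probability $p$ and 0 otherwise, and $u$ is independently uniform on $[0,1]^n$. Note that $x$ determines $y$.

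For a probability measure $\nu\ll\mu$, let $\bar y(\nu)$ be the mean of $y$, and let $Q(\nu)$ be the second moment matrix of $(1,x)$. This matrix is positive definite because $\nu$ has a density. We write $D$ for relative entropy and put $d(a,c)=a\log(a/c)-a+c$, with $d(0,0)=0$. The function $d$ is nonnegative and subadditive in the pair $(a,c)$, and
$$d(a,c)\ge\frac{(a-c)^2}{2\max(a,c)},\qquad d(a,c)\ge a\log\frac{a}{ec}.\tag{1}$$

Throughout this section, $A$ is a measurable set with $\log(1/\mu(A))\le 2pn/\log n$. The first lemma finds a well concentrated measure on $A$. Its proof is in the appendix. Passing to a concentrated part of a measure is an idea used by Austin [2], and the determinant term is suggested by the outlier removal of Dunagan and Vempala [7].

**Lemma 1:** There is a probability measure $\nu\ll\mu$ carried by $A$, with mean $\bar y=\bar y(\nu)$, such that
$$\sum_i|\bar y_i-p|=o(pn),\tag{2}$$
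and such that every probability measure $\nu'$ with bounded density relative to $\nu$ satisfies
$$D(\nu'\|\nu)\ge(1-\theta)\sum_i d(\bar y_i(\nu'),\bar y_i)+\lambda\Delta(\nu').\tag{3}$$
Here $\Delta(\nu')=\sum_j(\rho_j-1-\log\rho_j)\ge0$, where the $\rho_j$ are the eigenvalues of $Q(\nu)^{-1}Q(\nu')$.

Fix this $\nu$. If $\nu'$ is $\nu$ conditioned on an event $B$, the left side of (3) is $\log(1/\nu(B))$.

**Definition:** A *test* is an affine function of $x$ that is nonnegative on $A$ and not identically zero.

Every test $f$ has $E_\nu f>0$, since $\nu$ has a density.

**Lemma 2:** Every test satisfies $E_\nu f^2\le\beta(E_\nu f)^2$, where $\beta=p^{-1}\log^4n$.

**Proof:** Scale $f$ so that $E_\nu f^2=1$, and let $w\ge6$. If $\{f^2\ge w\}$ has positive probability, conditioning on it makes the second moment of $f$ at least $w$, so some $\rho_j\ge w$. Then $\Delta\ge w-1-\log w\ge w/2$, and (3) gives $\nu(f^2\ge w)\le e^{-\lambda w/2}$.

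For $w_0=(6/\lambda)\log(1/\lambda)$ it follows that
$$E_\nu[f^2;\,f^2\ge w_0]\le(w_0+2/\lambda)\lambda^3\le\tfrac12 .$$
Since $f\ge0$, we get $\frac12\le E_\nu[f^2;f^2<w_0]\le\sqrt{w_0}\,E_\nu f$. Finally, $4w_0\le\beta$. QED

Let $U=\{i:\bar y_i\le2p\}$. By (2), $U$ omits $o(n)$ coordinates. The next lemma says that weighting $\nu$ by a test moves the mean on $U$ by little more than the insertion of a single coordinate.

**Lemma 3:** Let $f$ be a test and $y^*=E_\nu[fy]/E_\nu f$. There is a set $J\subseteq U$ with $|J|\le p^{-1/2+2\theta}$ such that
$$\sum_{i\in J}y_i^*\le1+o(1),\qquad\sum_{i\in U\setminus J}(y_i^*-\bar y_i)^2\le6p^{1/2-3\theta}\log n .$$

**Proof:** Let $\nu^*$ have density $f/E_\nu f$ relative to $\nu$. By Jensen's inequality and Lemma 2, $D(\nu^*\|\nu)\le\log\beta\le2\log n$. Hence (3) gives $\sum_i d(y^*_i,\bar y_i)\le3\log n$.

Put $\kappa=p^{1/2-3\theta}\ge4p$ and $J=\{i\in U:y_i^*>\kappa\}$. By (1), each $i\in J$ contributes at least $\kappa/8$ to this sum. Thus $|J|\le24\kappa^{-1}\log n\le p^{-1/2+2\theta}$. For $i\in U\setminus J$, (1) gives $(y_i^*-\bar y_i)^2\le2\kappa\,d(y_i^*,\bar y_i)$, which proves the last bound.

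Let $Y=\sum_{i\in J}y_i$, so that $E_\nu Y\le2p|J|=o(1)$. For an integer $j\ge2$, apply (3) to the event $\{Y\ge j\}$, on which $Y$ has mean at least $j$. Subadditivity and the second inequality of (1) give
$$\nu(Y\ge j)\le(ep|J|)^{(1-\theta)j}.$$
By the Cauchy–Schwarz inequality and Lemma 2, $\nu^*(B)\le\sqrt{\beta\nu(B)}$ for every event $B$. Therefore
$$\sum_{i\in J}y_i^*=\sum_{j\ge1}\nu^*(Y\ge j)\le1+O\big(\sqrt\beta\,(p|J|)^{1-\theta}\big)=1+O(p^\theta\log^2n).$$
The last step uses $(1/2+2\theta)(1-\theta)\ge1/2+\theta$. The error is $o(1)$ because $p\le n^{-\varepsilon}$. QED

**Definition:** Let $S\subset[0,1]^n$ and $k\ge6\log n$. A *$(p,k)$-planting* is a finitely supported random pair $(t,g)$, with $t\in S$ and $g\in[-1+\varepsilon,1/\varepsilon]^n$, such that

1. $E[g_it_{i'}]=0$ whenever $i\ne i'$;
2. $(E|a\cdot g|^k)^{1/k}\le p^{-1/4+\varepsilon}\|a\|_2$ for all $a\in R^n$.

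Its *value* is $c=n^{-1}\sum_iE[(1+g_i)t_i]$.

Informally, the weights $1+g_i$ favor $t$, while condition 2 hides this from any fixed linear function. The signed weighting in the next proof is a first-order form of pseudo-calibration [4].

**Lemma 4:** Suppose $S$ has a $(p,k)$-planting of value $c$. Given at most $e^{k/2}+n+1$ tests, there is a point $x$ at which all of them are positive and $\mathrm{OPT}(x)\ge(c-o(1))pn$.

**Proof:** Define
$$x(g)=E_\nu\Big[x\Big(1+\sum_{i\in U}g_i(y_i-\bar y_i)\Big)\Big].$$
The weight in parentheses has mean 1. Hence, for a test $f$ with $y^*$ and $J$ as in Lemma 3,
$$\frac{f(x(g))}{E_\nu f}=1+\sum_{i\in U}g_i(y_i^*-\bar y_i).$$
The terms in $J$ sum to at least $-(1-\varepsilon)(1+o(1))-2p|J|/\varepsilon=-1+\varepsilon-o(1)$. The remaining terms have the form $a\cdot g$ with $a$ fixed. By condition 2, Markov's inequality and Lemma 3, with probability at least $1-e^{-k}$,
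$$|a\cdot g|\le e\,p^{-1/4+\varepsilon}\|a\|_2=O(p^{\varepsilon/4}\sqrt{\log n})=o(1).$$
So all the given tests are positive at $x(g)$, except with probability $O(n^{-3})$.

By condition 1,
$$E[t\cdot x(g)]=\sum_i(E_\nu x_i)(Et_i)+\sum_{i\in U}\mathrm{Cov}_\nu(x_i,y_i)\,E[g_it_i].$$
Here $E_\nu x_i=\bar y_i+O(n^{-2})$ and $\mathrm{Cov}_\nu(x_i,y_i)=\bar y_i-\bar y_i^2+O(n^{-2})$. By (2) and the definition of $U$, the right side is $(c+o(1))pn$.

Since $|t\cdot x(g)|=O(n^2)$ always, the exceptional outcomes contribute $O(1/n)$ to this mean. Some other outcome therefore has $t\cdot x(g)\ge(c-o(1))pn$. QED

## IV. Exact and Approximate Search

We begin with exact search. For Theorem 1 only, assume as in [19] that every solution is uniquely optimal for some parameter. Let $O(s)$ be the set of vertices adjacent to $s$ on the convex hull of $S$, and let $R_s$ be the cone of parameters for which $s$ is optimal.

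We recall some standard facts (see [19]). The cone $R_s$ has full dimension, and $s$ is uniquely optimal in its interior. Its facets correspond one to one to the solutions $t\in O(s)$, and have outer normals $t-s$. In the relative interior of such a facet, only $s$ and $t$ are optimal.

**Theorem 1:**

(a) In an exact structure, for every $s$ and every $t\in O(s)$, there are a state $\omega$ reporting $s$ and a state $\omega'\in N(\omega)$ such that $\phi(\omega')-\phi(\omega)$ is a positive multiple of $t-s$. In particular, $\sum_{s(\omega)=s}|N(\omega)|\ge|O(s)|$.

(b) Suppose $\Omega=S$ and each state reports itself. The structure is exact if and only if, for all $s$ and all $t\in O(s)$, we have $t\in N(s)$ and $\phi(t)-\phi(s)$ is a positive multiple of $t-s$.

**Proof:** (a) The full-dimensional cones $C_\omega$ with $s(\omega)=s$ lie in $R_s$ and cover a dense part of its interior. Being closed and finite in number, they cover $R_s$. One of them meets the facet belonging to $t$ in dimension $n-1$, and so has a facet with outer normal $t-s$. That facet comes from one of its defining inequalities. Distinct $t$ give distinct directions.

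(b) The stated condition gives $C_s\subseteq R_s$, so it is sufficient. Conversely, assume exactness, and let $R'_s$ be the set of $x$ for which $s$ maximizes $\phi\cdot x$ over $S$. These closed sets cover $R^n$, and $R'_s\subseteq C_s\subseteq R_s$. Hence $R'_s=R_s$.

By (a), some $s'\in N(s)$ has $\phi(s')-\phi(s)$ equal to a positive multiple of $t-s$. For $x$ in the relative interior of the facet belonging to $t$, both $s$ and $s'$ maximize $\phi\cdot x$. Thus $x\in R_{s'}$, which forces $s'=t$. QED

The plain case of (b) is the main theorem of [19]. We now drop exactness.

**Theorem 2:** Let $\varepsilon\in(0,1/10)$, let $n\ge n_0(\varepsilon)$, and let $n^{-1+\varepsilon}\le p\le n^{-\varepsilon}$. Suppose $S\subset[0,1]^n$ has a $(p,k)$-planting of value $c$, and put $\sigma=\max_{s\in S}n^{-1}\sum_is_i$. If $\alpha>0$ and $\alpha(c-\varepsilon)>\sigma+\varepsilon$, then every $\alpha$-convergent structure has
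$$\log K>\frac{pn}{\log n}\qquad\text{or}\qquad M>e^{k/2}.$$

**Proof:** Suppose both inequalities fail. Let $T$ be the set of $x\ge0$ with $s(\omega)\cdot x\le(\sigma+\varepsilon)pn$ for every $\omega$. By Bernstein's inequality, each state violates this bound with $\mu$-probability at most $\exp(-\varepsilon^2pn/10)$. Hence $\mu(T)\ge1/2$.

The cones cover $T$, so some $A=C_\omega\cap T$ has $\mu(A)\ge1/(2K)$. Apply Lemma 4 to this $A$, with the following tests:

- the nonzero linear forms defining $C_\omega$;
- the $n$ coordinate functions;
- the function $(\sigma+\varepsilon)pn-s(\omega)\cdot x$.

We obtain a nonnegative $x\in C_\omega$ with $s(\omega)\cdot x\le(\sigma+\varepsilon)pn$ and $\mathrm{OPT}(x)\ge(c-\varepsilon)pn$. This contradicts $\alpha$-convergence. QED

## V. The Threshold for Constraint Problems

For constraint problems, Theorem 2 locates the limit of small neighborhoods exactly. We use the following form of hypercontractivity [14, Chapter 10]. Consider independent finite random variables whose possible values each have probability at least $\kappa$. If $h$ is a sum of functions each depending on at most $r$ of them, then for $k\ge2$,
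$$(E|h|^k)^{1/k}\le(k/\kappa)^{r/2}(Eh^2)^{1/2}.\tag{4}$$

**Theorem 3:** Fix a constraint problem $\Gamma$ of arity $r$, with $m$ variables and nonnegative weights. Implied constants depend on $\Gamma$ and $\alpha$.

(a) If $\alpha<\alpha^*$, there is an $\alpha$-convergent structure with $\log K=O(m)$ and $M=O(m)$.

(b) If $\alpha>\alpha^*$, $0<\delta\le1$ and $0<b<\delta/(2r)$, then for all large $m$, every $\alpha$-convergent structure with $\log K\le m^{2-\delta}$ has $M>\exp(m^b)$.

(c) For every $\alpha<1$ there is an $\alpha$-convergent structure with $\log K=O(m^r)$ and $M=O(m^{2r})$. Thus for $r=2$, the bound $m^{2-\delta}$ in (b) cannot be replaced by $O(m^2)$.

**Proof of (a):** The state will hold a fractional solution as well as an assignment. The rounding step adapts the variable folding of Raghavendra and Steurer [17].

Let $\eta>0$ be a small constant and $L=\lceil\eta^{-4}\rceil$. Until the states are counted, implied constants depend only on $\Gamma$.

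Each $F_i$ is concave. It is also $O(1)$-Lipschitz, because a change of one marginal can be realized by altering that variable with probability equal to the total variation distance. Let
$$G_i(z)=\max_{z'}\Big(F_i(z')-\frac{\|z-z'\|_2^2}{2\eta}\Big),$$
where only the $r$ marginals of constraint $i$ are involved. This is the Moreau envelope of $F_i$. It is concave, and its gradient is $(1/\eta)$-Lipschitz. On marginals, its gradient is $O(1/\eta)$ and $0\le G_i-F_i=O(\eta)$.

Let $Z$ be the set of distributions on $[q]$ with denominator $L$. Choose a list of $\lceil6L\log m\rceil$ maps $h:[m]\to[L]$ such that any two variables collide under at most a fraction $2/L$ of them. Random maps have this property with positive probability, by the Chernoff bound.

The states are the pairs $(z,\tau)\in Z^m\times[q]^m$. Such a state reports $\tau$ and has guide $\phi_i=G_i(z)+P_i(\tau)$. Its neighbors are of two kinds:

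1. change a single $z_v$ to any element of $Z$;
2. replace $\tau$ by the assignment $v\mapsto\psi(z_v,h(v))$, for any listed $h$ and any $\psi:Z\times[L]\to[q]$.

Let $(z,\tau)$ be locally optimal for $x\ge0$. Put $G=\sum_i x_iG_i$, let $z^*$ attain $\mathrm{LP}(x)$, and let $W_v$ be the weight of the constraints containing $v$. A move of the first kind takes $z_v$ to within $O(\eta^4)$ of $z_v+\eta^2(z_v^*-z_v)$. It does not increase $G$, so
$$0\ge\eta^2\,\nabla_vG(z)\cdot(z_v^*-z_v)-O(\eta^3)W_v .$$
Summing over $v$ and using concavity gives $G(z^*)-G(z)\le O(\eta)W$. Hence
$$\sum_ix_iF_i(z)\ge\mathrm{LP}(x)-O(\eta)W.$$

For some listed $h$, the constraints containing two colliding variables weigh at most $r^2W/L$. Discard them, and merge the variables that have the same pair $(z_v,h(v))$. The result is an instance of the same constraint problem. The inherited marginals show that its LP value is at least $\mathrm{LP}(x)-O(\eta)W$. By the definition of $\alpha^*$, it has an assignment $\psi$ of value at least $\alpha^*\mathrm{LP}(x)-O(\eta)W$.

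This assignment gives a move of the second kind, so $\tau$ has at least the same value. Since $W\le\mathrm{OPT}(x)/\gamma$, the structure is $(\alpha^*-O(\eta))$-convergent. For fixed $\eta$ it has $(q|Z|)^m$ states and neighborhoods of size $O(m)$.

**Proof of (b):** We enlarge an instance with a bad integrality ratio at random, as in [9,22], and build a planting on it.

Choose a fixed instance, the *template*, with $\ell$ variables and total weight 1, whose optimum $\sigma_0$ and LP value $c_0$ satisfy $\sigma_0<\alpha c_0$. Fix optimal marginals $z$, and for each template constraint a joint distribution attaining its LP value. Let $\kappa$ be the least positive entry of $z$.

For each template variable, set aside a class of $\lfloor m/\ell\rfloor$ of the $m$ variables. Make $\lfloor m^2/\log m\rfloor$ independent draws. Each draw picks a template constraint according to its weight, and replaces each of its variables by a uniformly random member of the corresponding class. With probability tending to 1, the following three statements hold.

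- *Every assignment has average payoff at most $\sigma_0+o(1)$ on the draws.* The expected payoff of a fixed assignment on one draw is the mean value of a random template assignment, so it is at most $\sigma_0$. Apply Hoeffding's inequality with deviation $m^{-1/4}$, and a union bound over the $q^m$ assignments.
- *The average LP payoff of the draws is $c_0+o(1)$.* This is the law of large numbers.
- *Only a fraction $o(1)$ of the draws share two variables with another draw.* Two given draws do so with probability $O(m^{-2})$, so the expected fraction is $O(1/\log m)$.

Fix such an outcome, and delete the draws described in the last statement. There remain $n=m^{2-o(1)}$ distinct constraints, any two of which share at most one variable. Restrict the problem and the structure to parameters supported on these $n$ coordinates. This preserves $\alpha$-convergence, $K$ and $M$, and the restricted problem has $\sigma\le\sigma_0+o(1)$.

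Label the variables independently, each according to the marginal of its class, and give leftover variables a fixed label. Call the assignment $\tau$ and its solution $t$. Let $\pi_i$ be the joint distribution that constraint $i$ inherits from the template, and let $\pi_i^0$ be the product of its marginals. Set
$$g_i=(1-\varepsilon)\Big(\frac{\pi_i(\tau)}{\pi_i^0(\tau)}-1\Big).$$
Then $-1+\varepsilon\le g_i\le\kappa^{-r}$.

Since $\pi_i$ and $\pi_i^0$ have the same marginals, $g_i$ has conditional mean zero given any one variable. It therefore has conditional mean zero given all the variables of another constraint $i'$. Hence $E[g_it_{i'}]=E[g_ig_{i'}]=0$ for $i\ne i'$. It follows that $E(a\cdot g)^2\le\kappa^{-2r}\|a\|_2^2$, and (4) gives
$$(E|a\cdot g|^k)^{1/k}=O(k^{r/2})\|a\|_2 .$$
Also $E[(1+g_i)t_i]\ge(1-\varepsilon)E_{\pi_i}P_i$, so $c\ge(1-\varepsilon)c_0-o(1)$.

Choose $\delta'$ with $2rb<\delta'<\delta$, and put $p=m^{-\delta'}$ and $k=2m^b$. Take $\varepsilon<\min(1/10,\kappa^r,\delta'/2)$ so small that
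$$br/2<\delta'(1/4-\varepsilon),\qquad\alpha\big((1-\varepsilon)c_0-\varepsilon\big)>\sigma_0+\varepsilon .$$
For large $m$, the pair $(t,g)$ is a $(p,k)$-planting and the hypotheses of Theorem 2 hold. Since $pn/\log n=m^{2-\delta'-o(1)}\ge\log K$, we conclude that $M>e^{k/2}=\exp(m^b)$.

**Proof of (c):** The state will hold an approximation of $x$, obtained by D'Hondt's rule of apportionment. Let $n=O(m^r)$ be the number of all constraints, and let $L$ be a large integer constant.

The states are the nonnegative integer vectors $y$ with sum $Ln$. The state $y$ reports a solution $s$ that is optimal for the parameter $y$, and has guide $\phi_i=1+\frac12+\dots+\frac1{y_i}$, taken as 0 if $y_i=0$. A move transfers one unit between two coordinates. Thus $K\le2^{(L+1)n}$ and $M\le n^2$.

At a local optimum, $x_i/(y_i+1)\le x_{i'}/y_{i'}$ whenever $y_{i'}\ge1$. With $\xi=\max_i x_i/(y_i+1)$, this gives $\xi y_i\le x_i\le\xi(y_i+1)$ for all $i$, and hence $\xi n\le W/L$. Every solution $t$ then satisfies
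$$t\cdot x\le\xi\,t\cdot y+\xi n\le\xi\,s\cdot y+W/L\le s\cdot x+\frac{\mathrm{OPT}(x)}{\gamma L}.$$
QED

For plain structures and Max-Cut, the size of the neighborhoods can be found up to a constant in the exponent.

**Theorem 4:** Consider Max-Cut with nonnegative weights on $m$ vertices, where $m$ is divisible by 4.

(a) Every plain $\alpha$-convergent structure with $M\ge1$ has $\alpha\le\frac12+3\log(4M)/m$.

(b) For $2\le k\le m$, there is a plain $\frac{m-1}{2m-k-1}$-convergent structure with $M\le m^22^k$.

Hence for fixed $\alpha\in(1/2,1]$ and large $m$, the least possible $M$ is $2^{\Theta((\alpha-1/2)m)}$, with absolute constants.

**Proof:** (a) Write cuts as sign vectors, and fix a balanced cut $s$. Pair off the vertices within each side of $s$. Let $t$ give the two vertices of each pair opposite signs, independently at random. Put $\eta=4\log(4M)/m$, and give the edge $vw$ the weight
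$$\tfrac12(1-t_vt_w)+\tfrac\eta2(1-s_vs_w).$$
Eight times the value of a cut $u$ is
$$(1+\eta)\Big(m^2-\big(\textstyle\sum_vu_v\big)^2\Big)+(t\cdot u)^2+\eta(s\cdot u)^2 .$$
This equals $(1+2\eta)m^2$ at $s$ and $(2+\eta)m^2$ at $t$.

Up to sign, a neighbor $u$ differs from $s$ in $j\le m/2$ places, so $(s\cdot u)^2\le m^2-2jm$. It can improve on $s$ only if $(t\cdot u)^2>2\eta jm$. Now $t\cdot u$ is a sum of at most $j$ independent symmetric terms $\pm2$. By Hoeffding's inequality, improvement has probability at most $2e^{-\eta m/4}=1/(2M)$. So for some $t$ the cut $s$ is locally optimal, and $\alpha\le(1+2\eta)/(2+\eta)\le\frac12+\frac34\eta$.

(b) By Carathéodory's theorem, there is a random $k$-set $B$ of vertices, with at most $m^2$ possible values, that contains each pair with probability $k(k-1)/(m(m-1))$. It then contains each vertex with probability $k/m$. Let a move flip any subset of a possible $B$.

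Consider a local optimum of value $V$, and let $A$ be the set of vertices on which it differs from an optimal cut. Add the gains from flipping $A\cap B$ and from flipping $B\setminus A$. An edge with exactly one end in $B$ is affected once. An edge inside $B$ is affected twice if it leaves $A$, and otherwise not at all. Both gains are nonpositive, so taking expectations gives
$$(m-k)(W-2V)+(k-1)(\mathrm{OPT}-V)\le0 .$$
Since $W\ge\mathrm{OPT}$, the claim follows. QED

## VI. Discussion

The proof of Theorem 2 uses only that the nonnegative orthant is covered by $K$ sets, each defined by at most $M$ linear inequalities and each carrying one solution. The inequalities may be strict, since Lemma 4 makes every test positive. Plevrakis, Ragavan and Weinberg [16] used a related perturbation argument for Max-Cut on sets defined by linear equations, to bound the number of cut queries.

Theorem 3(b) therefore also applies to some neighborhoods that depend on the data. For example, an unsuccessful greedy pass of Kernighan–Lin type [11] for Max-Cut is described by the starting cut, the order of the flips and $O(m^2)$ linear comparisons. Such a search cannot guarantee a constant above $1/2$.

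Several questions remain. We do not decide the case $\alpha=\alpha^*$. We do not know whether the exponent $\delta/(2r)$ is the best possible, and Theorem 4 suggests that it may not be. Outside constraint problems, Theorem 2 is only a necessary condition. Finally, our bounds concern linear guides and the size of neighborhoods. They do not exclude nonlinear guides, or very large neighborhoods that can be searched quickly, and the constructions are not accompanied by bounds on the number of moves.

## Appendix

**Proof of Lemma 1:** Consider the probability measures $\nu$ carried by $A$ for which $D(\nu)=D(\nu\|\mu)$ is finite. Define
$$I(\nu)=\sum_id(\bar y_i(\nu),p),\qquad\Psi(\nu)=D(\nu)-(1-\theta)I(\nu)+\lambda\log\det Q(\nu).$$
We take $\nu$ to be a minimizer of $\Psi$.

*Bounds on $\Psi$.* The $y_i$ are independent under $\mu$, so $D(\nu)$ is at least the sum of the relative entropies of their marginals. The $i$th of these is at least $d(\bar y_i,p)$. Thus $0\le I\le D$.

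The determinant of $Q(\nu)$ equals that of the covariance matrix of $x$. All variances are at most 1, so $\log\det Q\le0$. The density of $\mu$ is at most $n^{2n}$, so the differential entropy of $\nu$ is at least $-D(\nu)-2n\log n$. It is also at most $\frac12\log\det Q+\frac n2\log(2\pi e)$, the entropy of a Gaussian with the same covariance. Hence $\log\det Q\ge-2D-5n\log n$, and
$$\Psi(\nu)\ge\frac\theta2D(\nu)-\frac{5pn}{\log n}.\tag{5}$$
On the other hand, $\mu$ conditioned on $A$ has $\Psi\le\log(1/\mu(A))\le2pn/\log n$.

*Existence of a minimizer.* By (5), a minimizing sequence has bounded relative entropy. Its densities are therefore uniformly integrable, and a subsequence converges weakly in $L^1(\mu)$. Along it, $\bar y$ and $Q$ converge, and the limit of $Q$ is positive definite. Since $D$ is weakly lower semicontinuous, the limit $\nu$ minimizes $\Psi$.

*Proof of (2).* By (5), $I(\nu)\le D(\nu)=O(pn/\log n)$. Put $X=\sum_i|\bar y_i-p|$. By (1) and the Cauchy–Schwarz inequality, $X^2\le2I(\nu)(pn+X)$. Hence $X=o(pn)$.

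*Proof of (3).* Coordinates with $\bar y_i=0$ have $y_i=0$ almost surely under every measure considered below, and are omitted from the sums. Write $\tilde x=(1,x)$, and define the $\nu$-integrable function
$$H=\log\frac{d\nu}{d\mu}-(1-\theta)\sum_iy_i\log\frac{\bar y_i}p+\lambda\,\tilde x^{T}Q(\nu)^{-1}\tilde x .$$
For $\nu'$ with bounded density relative to $\nu$, write $\bar y'=\bar y(\nu')$. We have the identities
$$D(\nu')-D(\nu)=D(\nu'\|\nu)+(E_{\nu'}-E_\nu)\log\frac{d\nu}{d\mu},$$
$$I(\nu')-I(\nu)=\sum_id(\bar y'_i,\bar y_i)+\sum_i(\bar y_i'-\bar y_i)\log\frac{\bar y_i}p,$$
$$\log\det Q(\nu')-\log\det Q(\nu)=-\Delta(\nu')+(E_{\nu'}-E_\nu)\,\tilde x^TQ(\nu)^{-1}\tilde x .$$
Together they give
$$\Psi(\nu')-\Psi(\nu)=D(\nu'\|\nu)-(1-\theta)\sum_id(\bar y_i',\bar y_i)-\lambda\Delta(\nu')+(E_{\nu'}-E_\nu)H.\tag{6}$$

Apply (6) to $\nu+h(\nu'-\nu)$, which is a probability measure for small $h$ of either sign. The first three terms on the right are $O(h^2)$, and the last is $h(E_{\nu'}-E_\nu)H$. Minimality forces $(E_{\nu'}-E_\nu)H=0$. Applied to $\nu'$ itself, (6) and $\Psi(\nu')\ge\Psi(\nu)$ now give (3). QED
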